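# ON CONVERGENCE AND SHARP RATES OF CONSTANT-PARAMETER SCHEMES FOR SEVERAL NONEXPANSIVE MAPPINGS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the iterative schemes with constant parameters that are built from finitely many nonexpansive mappings by compositions and convex combinations. Either $\|x_{n+1}-x_n\|=O(n^{-1/2})$ on every bounded convex subset of every normed space, or the scheme has a nonconstant periodic orbit for some nonexpansive mappings of a finite-dimensional cube. An integer computed from the coefficients decides which case occurs. Under a combinatorial condition, which holds when only one mapping is used and when each mapping is used once, we also find the exact asymptotic worst-case constant.

*2020 AMS Subject Classification:* 47H09, 47J26, 60J10.

*Keywords and phrases:* Nonexpansive mapping; multi-step scheme; asymptotic regularity; common fixed point; coupling; Banach space.

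## 1. Introduction

Throughout, $C$ is a nonempty convex subset of a real normed space $E$. We write $F(T)$ for the fixed point set of a mapping $T\colon C\to C$, and call $T$ nonexpansive when it is $1$-Lipschitz. A sequence $\{x_n\}$ is asymptotically regular when $\|x_{n+1}-x_n\|\to0$.

Ishikawa [9] proved that, for nonexpansive $T$, bounded $C$ and $0<\alpha<1$, the scheme
$$x_{n+1}=(1-\alpha)x_n+\alpha Tx_n \tag{1.1}$$
is asymptotically regular whatever the norm. It therefore converges when $C$ is compact. Baillon and Bruck [3] obtained the rate $O(n^{-1/2})$, and Cominetti, Soto and Vaisman [8] treated variable parameters. Bravo and Cominetti [6] described the worst case by a recursion of optimal transport problems. Their method has since been developed for general Mann iterations of one mapping [5], [7], [13].

For two mappings, Takahashi and Tamura [18] and Shahzad and Al-Dubiban [17] studied
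$$x_{n+1}=(1-\alpha)x_n+\alpha Sy_n,\qquad y_n=(1-\beta)x_n+\beta Tx_n. \tag{1.2}$$
Jhade and Saluja [10], looking for a faster process in the spirit of Agarwal, O'Regan and Sahu [1], considered
$$x_{n+1}=(1-\alpha)Tx_n+\alpha Sy_n,\qquad y_n=(1-\beta)x_n+\beta Tx_n. \tag{1.3}$$
They allow variable parameters, but their proof of asymptotic regularity needs uniform convexity and a common fixed point. Ishikawa's theorem does not apply to (1.3), since the outer step has no term in $x_n$.

We ask which schemes work in every normed space, and how fast. Any expression built from nonexpansive mappings $T_1,\dots,T_r\colon C\to C$ by compositions and convex combinations gives a scheme
$$\begin{aligned}
&x_0\in C,\\
&z_{i,n}=T_{a(i)}\Big(p_{i0}x_n+\sum_{1\le j<i}p_{ij}z_{j,n}\Big),\qquad i=1,\dots,k,\\
&x_{n+1}=w_0x_n+\sum_{j=1}^k w_jz_{j,n}.
\end{aligned} \tag{1.4}$$
Here $k\ge1$, and $(p_{i0},\dots,p_{i,i-1})$ and $(w_0,\dots,w_k)$ are probability vectors independent of $n$. We call $i$ a *stage* and $a(i)\in\{1,\dots,r\}$ its *label*. Idle stages are deleted, so for each stage $j$ either $w_j>0$ or $p_{ij}>0$ for some $i>j$. We write (1.4) as $x_{n+1}=Wx_n$. The mapping $W$ is nonexpansive.

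REMARK 1.1. Affine mappings cannot answer the question. If $S$ is affine, (1.3) coincides with
$$x_{n+1}=(1-\alpha)Tx_n+\alpha(1-\beta)Sx_n+\alpha\beta STx_n. \tag{1.5}$$
For $\alpha,\beta\in(0,1)$ we shall see that (1.3) is asymptotically regular on all bounded convex sets, whereas (1.5) can cycle.

For an integer $D\ge1$ put
$$\rho_n(D)=\sup\frac{\|x_{n+D}-x_n\|}{\operatorname{diam}C}.$$
The supremum is over all $E$, all $C$ with $0<\operatorname{diam}C<\infty$, all nonexpansive $T_1,\dots,T_r$ and all $x_0$.

We attach to each scheme (1.4) a computable integer $h\ge0$, its *period*. If $h$ divides $D$, then $\rho_n(D)$ has exact order $n^{-1/2}$. Otherwise $\rho_n(D)$ stays away from zero, as a finite-dimensional periodic orbit shows (Theorem 3.7). Thus Ishikawa's theorem holds for (1.4) if and only if $h=1$ (Theorem 3.8).

Under Condition (R) below we determine $\lim\sqrt n\,\rho_n(D)$ whenever $h$ divides $D$ (Theorem 3.10). For (1.3) with constant $\alpha,\beta\in(0,1)$ the result is
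$$\rho_n(1)\sim\frac1{\sqrt{\pi\alpha\min\{\beta,(1-\alpha)(1-\beta)\}\,n}}.$$
We also obtain weak and strong convergence theorems for this scheme without uniform convexity (Theorem 3.12).

When $w_0>0$, the bound $O(n^{-1/2})$ already follows from [3]. To our knowledge, the classification and the general formula for the constant are new. The transport recursion, its reading as a pursuit of one walker by another, and the construction of extremal mappings on a cube are adapted from [6] and [8].

## 2. Preliminaries

Fix a scheme (1.4) and let $I=\{1,\dots,k\}$. The letter $K$ denotes constants that depend only on the scheme and on parameters already fixed.

DEFINITION 2.1. For $i,j\in I$ put
$$q_i(j,0)=p_{ij},\qquad q_i(j,\ell)=p_{i0}w_0^{\ell-1}w_j\quad(\ell\ge1),$$
where $p_{ij}=0$ for $j\ge i$ and $0^0=1$. Since $w_k>0$, we have $w_0<1$, and each $q_i$ is a probability distribution. Let $Q(i,j)=\sum_\ell q_i(j,\ell)$ and $Q(i,B)=\sum_{j\in B}Q(i,j)$.

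The matrix $Q$ is irreducible. Indeed, from any stage one can descend to a stage $i$ with $p_{i0}>0$, and then jump to any $j$ with $w_j>0$. Every stage is reached by descending from such a $j$.

DEFINITION 2.2. Write $i\sim_0j$ if $a(i)=a(j)$. Write $i\sim_{t+1}j$ if $i\sim_tj$ and $Q(i,B)=Q(j,B)$ for every class $B$ of $\sim_t$. These relations stabilize after at most $k-1$ steps, at an equivalence relation $\sim$. Thus *equivalent* stages have the same label and give the same mass to every class. This is the probabilistic bisimilarity of Larsen and Skou [12].

DEFINITION 2.3. Form a directed graph whose vertices are the pairs $(i,j)$ with $a(i)=a(j)$. There is an edge of *weight* $\ell'-\ell$ from the vertex $(i,j)$ to the vertex $(i',j')$ whenever $q_i(i',\ell)q_j(j',\ell')>0$. A walk is *admissible* if all its vertices are equivalent pairs.

Let $R$ be the set of ends of admissible walks from $(1,1)$. Let $\Sigma$ be the set of triples $(i,j,D)$ such that some admissible walk from $(1,1)$ to $(i,j)$ has total weight $D$.

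The set $\{D:(1,1,D)\in\Sigma\}$ is a subgroup of $\mathbb Z$, because walks can be concatenated and their two coordinates exchanged. Write it as $h\mathbb Z$ with $h\ge0$. We call $h$ the *period* of the scheme.

The scheme satisfies *Condition* (R) if every equivalent pair that can be reached from $(1,1)$ by any walk belongs to $R$.

REMARK 2.4. Condition (R) holds if there is only one label, since all walks are then admissible. It also holds if no two distinct stages are equivalent, in particular if each mapping is used once.

Any two diagonal vertices are joined by an admissible walk of weight zero. Hence $(i,i,D)\in\Sigma$ if and only if $D\in h\mathbb Z$. It also follows that $h=1$ whenever
$$q_i(j,\ell)\,q_i(j,\ell+1)>0\quad\text{for some }i,j,\ell. \tag{2.1}$$
This is the case if $w_0>0$.

DEFINITION 2.5. Let $\nu$ be the stationary distribution of $Q$, and put
$$m=\sum_{i,j,\ell}\nu_i\,q_i(j,\ell)\,\ell>0.$$
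By irreducibility there is $\varphi\colon I\to\mathbb R$, unique up to a constant, with
$$\sum_{j,\ell}q_i(j,\ell)(\varphi(j)-\ell)=\varphi(i)-m. \tag{2.2}$$

A *state* is a triple $\sigma=(i,j,D)\in I\times I\times\mathbb Z$. The states $(i,i,0)$ are *merged*. A coupling $\lambda$ of $q_i$ and $q_j$ produces a random next state $\sigma'=(i',j',D+\ell'-\ell)$. Put
$$X(\sigma)=D+\varphi(i)-\varphi(j),\qquad \xi=X(\sigma')-X(\sigma).$$
By (2.2) and the geometric tails of the $q_i$, there is $c>0$ such that for all states and couplings
$$\mathbb E_\lambda\xi=0,\qquad \mathbb E_\lambda e^{2c|\xi|}\le K. \tag{2.3}$$

For $i\sim j$, a coupling is *admissible* if $i'\sim j'$ almost surely. An example is
$$\lambda^0(i',\ell;j',\ell')=\frac{q_i(i',\ell)\,q_j(j',\ell')}{Q(i,[i'])}\,\mathbf 1_{\{i'\sim j'\}},$$
where $[i']$ is the class of $i'$ and $0/0=0$. It gives positive probability to every edge from $(i,j)$ to an equivalent pair.

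DEFINITION 2.6. A function $g\colon\Sigma\to[0,\infty)$ is a *subsolution* if

1. $g$ vanishes at merged states;
2. $g(\sigma)\le\mathbb E_\lambda g(\sigma')$ for every $\sigma\in\Sigma$ and every admissible $\lambda$;
3. for every $\varepsilon>0$, the function $g-(1+\varepsilon)|X|$ is bounded above.

Let $\gamma$ be the pointwise supremum of all subsolutions. Since $|X|$ is a subsolution, $\gamma\ge|X|$.

We shall use two classical facts.

LEMMA 2.7. (Kantorovich–Rubinstein; see [20]) *Let $d\le1$ be a pseudometric on a countable set $\Omega$. For probability measures $\mu,\mu'$ on $\Omega$, let $\mathcal K_d(\mu,\mu')$ be the infimum of $\mathbb E\,d$ over their couplings. The infimum is attained, and it equals $\sup_f|\int f\,d\mu-\int f\,d\mu'|$, taken over all $1$-Lipschitz $f\colon\Omega\to[0,1]$.*

LEMMA 2.8. (McShane [15]) *A $1$-Lipschitz function from a subset of a metric space to $[0,1]$ extends to such a function on the whole space.*

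DEFINITION 2.9. A *node* is a pair $u=(i,n)$, with stage $i$, label $a(i)$ and *level* $n$. Let $q_u$ be the law of $(j,n-\ell)$ when $(j,\ell)$ has law $q_i$. Then
$$q_{(i,n)}=p_{i0}q_{(1,n)}+\sum_{1\le j<i}p_{ij}\delta_{(j,n)},\qquad q_{(1,n+1)}=w_0q_{(1,n)}+\sum_{j=1}^kw_j\delta_{(j,n)}. \tag{2.4}$$
We use three settings, each given by a set of nodes $\Omega$ and a subset $\Omega_+$:

- the *half-line*, $\Omega=I\times\mathbb Z$ and $\Omega_+=I\times\{0,1,\dots\}$;
- the *line*, $\Omega=\Omega_+=I\times\mathbb Z$;
- the *$M$-cycle*, $\Omega=\Omega_+=I\times(\mathbb Z/M\mathbb Z)$.

Two nodes *match* if they lie in $\Omega_+$ and have the same label. Let $d_0$ be the discrete metric, and define
$$d_{N+1}(u,u')=\begin{cases}\mathcal K_{d_N}(q_u,q_{u'})&\text{if }u,u'\text{ match},\\ d_0(u,u')&\text{otherwise.}\end{cases}$$
By induction the $d_N$ form a nonincreasing sequence of pseudometrics. Interchanging two infima shows that their limit $d_\infty$ satisfies $d_\infty(u,u')=\mathcal K_{d_\infty}(q_u,q_{u'})$ for matching nodes. Similar recursions define the behavioural pseudometrics of [21].

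REMARK 2.10. Let two walkers move on $\Omega$. When they are at $u,u'$, their next positions are drawn from a coupling of $q_u$ and $q_{u'}$. A *strategy* chooses this coupling as a function of the past, and keeps the walkers together once they have met. The walkers *succeed by time $N$* if they meet at some time $t\le N$ and match at all earlier times. By backward induction, $d_N(u,u')$ is the least probability of not succeeding by time $N$.

On the line, $d_N((i,n+D),(j,n))$ does not depend on $n$. We denote it by $f_N(i,j,D)$. Thus $f_N$ is nonincreasing in $N$, and at states with equal labels
$$f_{N+1}(\sigma)=\min_\lambda\mathbb E_\lambda f_N(\sigma'). \tag{2.5}$$
We write $\sigma_t$ for the state at time $t$, and $X_t=X(\sigma_t)$.

## 3. Main results

LEMMA 3.1. *On the half-line and on the $M$-cycle, there are nonexpansive self-mappings $T_1,\dots,T_r$ of a cube $[0,1]^J$ with the supremum norm, having a common fixed point, and an orbit of (1.4) such that*
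$$\|x_{n+D}-x_n\|=d_\infty((1,n+D),(1,n))\qquad(n\ge0,\ D\ge1). \tag{3.1}$$
*On the $M$-cycle, $J$ is finite and $x_{n+M}=x_n$. On the half-line, $J$ is countable and the right side of (3.1) equals $\rho_n(D)$.*

*Proof.* The $1$-Lipschitz functions $(\Omega,d_\infty)\to[0,1]$ form a compact metrizable set under pointwise convergence. Let $J$ be a countable dense subset containing $0$. On the cycle this set is a polytope, and we take for $J$ its vertices, which include $0$.

Put $\iota(\mu)=(\int f\,d\mu)_{f\in J}$. By Lemma 2.7, $\|\iota(\mu)-\iota(\mu')\|=\mathcal K_{d_\infty}(\mu,\mu')$. Since $0\in J$, every $\iota(\mu)$ is at distance exactly $1/2$ from the centre $o$ of the cube. Set
$$T_ao=o,\qquad T_a\,\iota(q_u)=\iota(\delta_u)\quad\text{for }u\in\Omega_+\text{ with label }a.$$
These prescriptions preserve distances, so they are consistent. Extend them to the cube coordinatewise by Lemma 2.8. By (2.4), the orbit starting at $\iota(q_{(1,0)})$ satisfies $x_n=\iota(q_{(1,n)})$ and $z_{i,n}=\iota(\delta_{(i,n)})$. This gives (3.1), and periodicity on the cycle.

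Now take any orbit in any bounded $C$, and put $z_{j,n}=x_0$ for $n<0$. By (2.4), at a node $u$ of nonnegative level the argument of the mapping is the finite convex combination $\sum_{u'}q_u(u')z_{u'}$. The triangle inequality, nonexpansiveness and induction on $N$ give $\|z_u-z_{u'}\|\le d_N(u,u')\operatorname{diam}C$ on the half-line. Hence
$$\|x_{n+D}-x_n\|\le\mathcal K_{d_\infty}(q_{(1,n+D)},q_{(1,n)})\operatorname{diam}C.$$
The cube has diameter $1$, so the last assertion follows. ∎

LEMMA 3.2. *There is $c_0\in(0,1]$ with the following property. Under any strategy, walkers with inequivalent stages have probability at least $c_0$ of reaching different labels within $k-1$ steps, their stages remaining inequivalent until then. In particular, in all three settings, $d_N\ge c_0$ at such pairs for every $N$.*

*Proof.* Let $\theta\in(0,1]$ be a lower bound for all nonzero numbers $|Q(i,B)-Q(j,B)|$ with $B\subset I$. Let $t$ be least with $i\not\sim_tj$. If $t=0$, the labels differ. Otherwise some class $B$ of $\sim_{t-1}$ has $|Q(i,B)-Q(j,B)|\ge\theta$. Under any coupling, exactly one of the next stages then lies in $B$ with probability at least $\theta$, and in that event $i'\not\sim_{t-1}j'$. So $c_0=\theta^{k-1}$ works. ∎

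The next proof adapts a counting argument used for synchronizing automata [19]; compare also [2].

LEMMA 3.3. *From every vertex of $R$ there is an admissible walk to $(1,1)$. From every state of $\Sigma$, the merged state $(1,1,0)$ can be reached along an admissible walk.*

*Proof.* Call an equivalent pair *separated* if no admissible walk leads from it to the diagonal. This relation is symmetric, and an admissible walk from a separated pair ends at a separated pair. Call a nonempty subset of a class separated if its distinct elements are pairwise separated. Let $A$ be a separated set of largest cardinality.

If $i\sim j$, every $Q$-path from $i$ can be accompanied by a $Q$-path from $j$ through the same classes. Take a path from one element of $A$ to stage $1$, and accompany it from all the other elements. The end points form a separated set of the same cardinality. So we may assume $1\in A$.

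Suppose that $(i,j)\in R$ is separated. There are two paths from $1$, through the same classes, ending at $i$ and $j$. Accompany them from each element of $A\setminus\{1\}$. The $|A|+1$ end points are pairwise separated, and hence distinct. This contradicts maximality.

Thus the diagonal, and then $(1,1)$, can be reached from every vertex of $R$. Starting in $\Sigma$, we arrive at a state $(1,1,D)\in\Sigma$. Since $-D\in h\mathbb Z$, a further closed walk leads to $(1,1,0)$. ∎

The following equation is of a standard type in Markov decision theory [4]. A function $b$ on $R$ is regarded as a function of states: $b(i,j,D)=b(i,j)$ if $(i,j)\in R$, and $b(i,j,D)=0$ otherwise.

LEMMA 3.4. *There is a unique number $v$ for which some $b\colon R\to[0,\infty)$ satisfies*
$$v+b(\sigma)=\max_{\lambda\ \mathrm{admissible}}\mathbb E_\lambda[\xi^2+b(\sigma')] \tag{3.2}$$
*at all states whose pair of stages lies in $R$. If $h\ge1$, then $v>0$.*

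*Proof.* The admissible couplings form a compact subset of $\ell^1$, and $\xi^2$ is uniformly integrable by (2.3). So the maxima are attained.

For $1/2\le s<1$, let $b_s$ be the fixed point of the contraction $b\mapsto\max_\lambda\mathbb E_\lambda[\xi^2+sb(\sigma')]$ of $\mathbb R^R$. Then $0\le(1-s)b_s\le K$. Put $\tilde b_s=b_s-\min b_s$. Testing with $\lambda^0$ gives
$$s\,\mathbb E_{\lambda^0}\tilde b_s(\sigma')\le\tilde b_s(\sigma)+K.$$
By Lemma 3.3, the chain on $R$ defined by $\lambda^0$ is irreducible. Starting from a zero of $\tilde b_s$, this inequality therefore bounds $\tilde b_s$ uniformly in $s$. Along a sequence $s\to1$ we have $\tilde b_s\to b$ and $(1-s)\min b_s\to v$, and (3.2) follows.

Given two solutions, evaluation at a maximum and at a minimum of the difference of the two functions shows that the two numbers agree.

Finally, (3.2) shows that $v$ is at least the stationary mean of $\xi^2$ under $\lambda^0$. The values of $\xi$ along a closed walk add up to its weight. So this mean is positive when $h\ge1$. ∎

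LEMMA 3.5. *Fix $D\ge1$ and $0<\varepsilon<1$. Put $N_-=\lfloor(1-\varepsilon)n/m\rfloor$ and $N_+=\lceil(1+\varepsilon)n/m\rceil$. Then*
$$f_{N_+}(1,1,D)-O(1/n)\le\rho_n(D)\le f_{N_-}(1,1,D)+O(1/n).$$

*Proof.* Start the walkers at $(1,n+D)$ and $(1,n)$. Under every strategy, each walker $(i_t,n_t)$ has nonincreasing level. By (2.2), $n_t+\varphi(i_t)+mt$ is a martingale, and its increments have bounded variance.

By Chebyshev's inequality, outside an event of probability $O(1/n)$ both levels are nonnegative up to time $N_-$ and negative at time $N_+$. Outside this event, success on the line by time $N_-$ implies success on the half-line. Likewise, success on the half-line at any time implies success on the line by time $N_+$. Apply Remark 2.10 and Lemma 3.1. ∎

LEMMA 3.6. *Let $h\ge1$ and $0<v'<v$. There is a strategy on $\Sigma$, using only admissible couplings, such that*
$$\mathbb E[\xi^2+b(\sigma')]\ge v'+b(\sigma)\quad\text{at unmerged states}, \tag{3.3}$$
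$$\mathbb E|X_t|\le|X_0|+K\quad\text{for all }t\ge0\text{ and }\sigma_0\in\Sigma. \tag{3.4}$$
*Moreover, there is $K_1>0$ such that*
$$f_N(\sigma)\le K_1\frac{1+|X(\sigma)|}{\sqrt N}\qquad(\sigma\in\Sigma,\ N\ge1). \tag{3.5}$$

*Proof.* At unmerged states use $(1-\eta)\lambda^*+\eta\lambda^0$, where $\lambda^*$ attains the maximum in (3.2). For small $\eta>0$ this gives (3.3). Let $\zeta$ be the meeting time.

By (2.3), (3.3) and Taylor's formula, we can fix $\theta\in(0,c)$ so small that at unmerged states, for either sign,
$$\mathbb E\big[e^{\pm\theta\xi}\big(1+\tfrac12\theta^2b(\sigma')\big)\big]\ge1+\tfrac12\theta^2b(\sigma)+\tfrac14\theta^2v'.$$
Put $\Lambda=|X|-e^{-\theta|X|}(1+\frac12\theta^2b)$. Suppose that $X(\sigma)=x>0$. Then $\mathbb E|x+\xi|\le x+Ke^{-cx}$ by (2.3), and
$$e^{-\theta|x+\xi|}\ge e^{-\theta(x+\xi)}-e^{\theta|\xi|}\mathbf 1_{\{|\xi|>x\}}.$$
Together with the symmetric estimates for $x<0$, this gives, for $x\ne0$,
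$$\mathbb E\Lambda(\sigma')-\Lambda(\sigma)\le-\tfrac14\theta^2v'e^{-\theta|x|}+Ke^{-c|x|}.$$
So the drift of $\Lambda$ is nonpositive outside a finite set of states, and it is bounded on that set.

By Lemma 3.3 and since $\eta>0$, from each state of this finite set the walkers meet within a fixed number of steps with probability bounded below. The expected number of visits to the set before $\zeta$ is therefore bounded, uniformly in $\sigma_0$. Hence $\mathbb E\Lambda(\sigma_{t\wedge\zeta})\le\Lambda(\sigma_0)+K$. Since $\Lambda-|X|$ is bounded and $X_t=0$ for $t\ge\zeta$, we get (3.4).

To prove (3.5) we may assume $|X_0|<\sqrt N$. Let $\tau$ be the minimum of $\zeta$, $N$ and the first time at which $|X_t|\ge\sqrt N$. As $|X_t|$ is a submartingale, $\mathbb E|X_\tau|\le\mathbb E|X_N|\le|X_0|+K$.

If $|X_\tau|>2\sqrt N$, then the last increment satisfies $|\xi|>\sqrt N$ and $|X_\tau|\le2|\xi|$. Summing (2.3) over at most $N$ steps, we obtain
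$$\mathbb EX_\tau^2\le2\sqrt N\,\mathbb E|X_\tau|+K.$$
By (3.3), $X_t^2+b(\sigma_t)-v't$ is a submartingale up to time $\tau$. Hence $v'\mathbb E\tau\le\mathbb EX_\tau^2+K$. The labels always agree under this strategy, so
$$f_N(\sigma_0)\le\mathbb P(\zeta>N)\le\frac{\mathbb E\tau}N+\frac{\mathbb E|X_\tau|}{\sqrt N}\le K_1\frac{1+|X_0|}{\sqrt N}.\qquad∎$$

THEOREM 3.7. *Let (1.4) have period $h$, and let $D\ge1$.*

1. *If $D\in h\mathbb Z$, there are $c_1,c_2>0$ such that $c_1/\sqrt n\le\rho_n(D)\le c_2/\sqrt n$ for all $n\ge1$.*
2. *If $D\notin h\mathbb Z$, there are nonexpansive self-mappings of a finite-dimensional cube with the maximum norm, having a common fixed point, for which (1.4) has a periodic orbit with $\|x_{n+D}-x_n\|\ge c_0$ for all $n$.*

*Proof.* 1. Here $h\ge1$ and $(1,1,D)\in\Sigma$. The upper bound follows from Lemma 3.5 and (3.5).

For the lower bound, let every $T_a$ be multiplication by $z=e^{\mathrm i\theta}$ on the unit disc, and let $x_0=1$. Then $x_n=P(z)^n$, where $P$ is a nonconstant polynomial with nonnegative coefficients and $P(1)=1$. We have $|P(e^{\mathrm i\theta})|\ge1-K\theta^2$, and $|P(e^{\mathrm i\theta})^D-1|\sim DP'(1)\theta$ as $\theta\downarrow0$. Taking $\theta=n^{-1/2}$ gives the bound for large $n$. It extends to all $n$ because $\rho_n(D)$ is nonincreasing.

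2. Let $M=h$ if $h\ge2$, and $M=D+1$ if $h=0$. Then $M$ divides $h$ but not $D$. On the $M$-cycle, let $\mathcal P$ be the set of pairs of nodes
$$\big((i,n+D+s),(j,n)\big),\qquad (i,j,s)\in\Sigma,\quad n\in\mathbb Z/M\mathbb Z.$$
The two nodes of such a pair are distinct, because $i=j$ forces $s\in h\mathbb Z$. Under any coupling, the next pair either belongs to $\mathcal P$ or has inequivalent stages. By Lemma 3.2 and induction on $N$, we have $d_N\ge c_0$ on $\mathcal P$. Hence $d_\infty((1,n+D),(1,n))\ge c_0$, and Lemma 3.1 supplies the mappings and the orbit. ∎

THEOREM 3.8. *For a scheme (1.4) the following are equivalent. In 2–5, the space, the nonexpansive mappings and the initial point are arbitrary subject to the stated conditions.*

1. *The period is $h=1$.*
2. *There is $K$ such that $\|x_{n+1}-x_n\|\le K\operatorname{diam}C/\sqrt n$ for all $n\ge1$ whenever $C$ is bounded.*
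3. *$\{x_n\}$ is asymptotically regular whenever $C$ is bounded.*
4. *$\{x_n\}$ converges strongly whenever $C$ is compact.*
5. *There is no nonconstant periodic orbit when $C$ is a finite-dimensional cube with the maximum norm and the mappings have a common fixed point.*

*Proof.* Theorem 3.7 gives $1\Rightarrow2$ and $5\Rightarrow1$. The implications $2\Rightarrow3$ and $4\Rightarrow5$ are immediate. Assume 3 and let $C$ be compact. A cluster point $x^*$ of $\{x_n\}$ is fixed by $W$. So $\|x_n-x^*\|$ is nonincreasing, and it tends to zero. ∎

We turn to the exact constant. The walkers meet soonest when their difference fluctuates as much as possible, as in the reflection coupling of diffusions [14].

LEMMA 3.9. *Let $h\ge1$, $\kappa_0=\sqrt{2/(\pi v)}$ and $0<\varepsilon<1$. There is $K_\varepsilon$ such that for all $\sigma\in\Sigma$*
$$\limsup_{N\to\infty}\sqrt N f_N(\sigma)\le(1+\varepsilon)^2\kappa_0|X(\sigma)|+K_\varepsilon. \tag{3.6}$$
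*If Condition (R) holds, then also, for all $\sigma\in\Sigma$ and $N\ge1$,*
$$f_N(\sigma)\ge\operatorname{erf}\Big(\frac{|X(\sigma)|}{\sqrt{2v(1+\varepsilon)N}}\Big)-\frac{K_\varepsilon}{\sqrt N}. \tag{3.7}$$

*Proof.* For a parameter $v'>0$ put
$$\omega(s)=\sqrt{\frac2{\pi v's}},\qquad \Psi(s,x)=\operatorname{erf}\Big(\frac{|x|}{\sqrt{2v's}}\Big)=\omega(s)\int_0^{|x|}e^{-y^2/(2v's)}\,dy,$$
$$A(s,x)=\frac{\omega(s)|x|}{2v's}\,e^{-x^2/(2v's)}.$$
Then $\partial_s\Psi=-v'A$. The function $x\mapsto\Psi(s,x)-\omega(s)|x|$ is of class $C^2$, with second derivative $-2A$. Moreover $0\le A\le K/s$ and $|\partial_sA|\le K/s^2$, and $A$ is Lipschitz in $x$ with constant $Ks^{-3/2}$. For $s\ge2$, Taylor's formula gives
$$\Psi(s-1,x+\xi)-\Psi(s,x)=\omega(s)(|x+\xi|-|x|)+L(s,x)\xi+A(s,x)(v'-\xi^2)+O\big(s^{-3/2}(1+|\xi|^3)\big),$$
where $L$ is the $x$-derivative of $\Psi-\omega|x|$.

Put $H(s,\sigma)=\Psi(s,X(\sigma))-A(s,X(\sigma))b(\sigma)$. By (2.3), uniformly over all states and all couplings, with $x=X(\sigma)$,
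$$\begin{aligned}\mathbb EH(s-1,\sigma')-H(s,\sigma)={}&\omega(s)\big(\mathbb E|x+\xi|-|x|\big)\\&+A(s,x)\big(v'+b(\sigma)-\mathbb E[\xi^2+b(\sigma')]\big)+O(s^{-3/2}).\end{aligned} \tag{3.8}$$
The first term on the right is nonnegative.

*Proof of (3.6).* Take $v'=v/(1+\varepsilon)$ and the strategy of Lemma 3.6. Choose $\delta>0$ so small that
$$\operatorname{erf}\Big(\frac{\sqrt\varepsilon}{K_1\sqrt{2v'\delta}}\Big)\ge\frac1{1+\varepsilon}.$$
The function $\operatorname{erf}$ is concave and increasing on $[0,\infty)$. Hence (3.5) and $f_N\le1$ give, on $\Sigma$,
$$f_{\lceil\varepsilon N\rceil}\le\min\Big\{1,\frac{K_1|X|}{\sqrt{\varepsilon N}}\Big\}+\frac{K_1}{\sqrt{\varepsilon N}}\le(1+\varepsilon)\Psi(\delta N,X)+\frac{K_1}{\sqrt{\varepsilon N}}.$$

Sum (3.8) over $t=0,\dots,N-1$, with $s=(1+\delta)N-t$ and $N$ large. By (3.4), the first terms contribute at most $K\omega(\delta N)$. The second terms are nonpositive at unmerged states by (3.3), and they vanish at merged states because $A(s,0)=0$. Therefore
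$$\mathbb E\Psi(\delta N,X_N)\le\Psi((1+\delta)N,X_0)+\frac{K_\varepsilon}{\sqrt N}\le\frac{\sqrt{1+\varepsilon}\,\kappa_0|X_0|+K_\varepsilon}{\sqrt N}.$$
By (2.5), $f_{N+\lceil\varepsilon N\rceil}(\sigma_0)\le\mathbb Ef_{\lceil\varepsilon N\rceil}(\sigma_N)$. These estimates and the monotonicity of $f_N$ give (3.6).

*Proof of (3.7).* We first note that couplings can be repaired. Let $i\sim j$, and let $\lambda$ be any coupling of $q_i$ and $q_j$. The two marginals of its restriction to $\{i'\not\sim j'\}$ give equal mass to each class. Recoupling them class by class yields
$$\text{an admissible coupling }\hat\lambda\text{ with }\hat\lambda\ge\lambda\text{ on }\{i'\sim j'\}. \tag{3.9}$$
If $(i,j)\in R$, then (3.9), (3.2) and (2.3) give
$$\begin{aligned}\mathbb E_\lambda[\xi^2+b(\sigma')]&\le v+b(\sigma)+\mathbb E_\lambda[\xi^2;\,i'\not\sim j']\\&\le v+b(\sigma)+N^{1/4}\lambda(i'\not\sim j')+K/N.\end{aligned} \tag{3.10}$$

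We may assume $\varepsilon N\ge2$. Take $v'=v$ and a strategy optimal for $f_N(\sigma)$, continued arbitrarily after time $N$. Let $\tau$ be the minimum of $N$ and the first time at which the labels differ. Let $Z$ count the times $t\le\tau$ at which the stages are inequivalent. By Lemma 3.2, $\mathbb P(Z>jk)\le(1-c_0)^j$ for $j\ge0$, so $\mathbb EZ\le k/c_0$.

By Condition (R), before time $\tau$ the pair of stages either lies in $R$ or is inequivalent. In the first case (3.10) applies. In the second, the bracket multiplying $A$ in (3.8) is at least $-K$. Summing (3.8) over $t<\tau$, with $s=(1+\varepsilon)N-t$, gives
$$\mathbb EH((1+\varepsilon)N-\tau,\sigma_\tau)\ge H((1+\varepsilon)N,\sigma)-K_\varepsilon\big(N^{-1/2}+N^{-3/4}\mathbb EZ\big).$$
The random variable on the left is at most $1$, and it vanishes if the walkers succeed. So the left side is at most $f_N(\sigma)$. Since $H-\Psi=O(1/s)$, (3.7) follows. ∎

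THEOREM 3.10. *Suppose that (1.4) satisfies Condition (R), and let $D\ge1$ belong to $h\mathbb Z$. Let $m$, $\gamma$ and $v$ be as in Definitions 2.5 and 2.6 and Lemma 3.4. Then $D\le\gamma(1,1,D)<\infty$ and*
$$\lim_{n\to\infty}\sqrt n\,\rho_n(D)=\gamma(1,1,D)\sqrt{\frac{2m}{\pi v}}. \tag{3.11}$$
*If (2.1) holds, then $\gamma(1,1,D)=D$.*

*Proof.* By Lemma 3.5, for (3.11) it suffices to prove that $\sqrt Nf_N\to\kappa_0\gamma<\infty$ on $\Sigma$.

Put $\bar g=\kappa_0^{-1}\limsup_N\sqrt Nf_N$. This function vanishes at merged states. By (3.6) it is finite and has the growth required in Definition 2.6. By (2.5) and the reverse Fatou lemma, with domination from (3.5), we have $\bar g(\sigma)\le\mathbb E_\lambda\bar g(\sigma')$ for every admissible $\lambda$. So $\bar g$ is a subsolution, and $\bar g\le\gamma$.

Conversely, let $g$ be any subsolution and let $0<\kappa<\kappa_0$. Put $\Sigma_N=\{\sigma\in\Sigma:|X(\sigma)|\le N^{1/4}\}$. By (3.7) with small $\varepsilon$ and the growth condition on $g$, there is $L_0$ such that for all large $N$
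$$\sqrt Nf_N(\sigma)\ge\kappa g(\sigma)\qquad(\sigma\in\Sigma_N,\ |X(\sigma)|\ge L_0). \tag{3.12}$$
Let $\psi=\kappa g\mathbf 1_{\Sigma_N}$. For large $N$ we have $0\le\psi\le c_0\sqrt N$. By (2.3) and the linear growth of $g$, for large $N$ we also have
$$\mathbb E_\lambda\psi(\sigma')\ge\kappa\,\mathbb E_\lambda g(\sigma')-N^{-2}\ge\psi(\sigma)-N^{-2} \tag{3.13}$$
whenever $|X(\sigma)|<L_0$ and $\lambda$ is admissible.

We claim that
$$\sqrt Nf_t\ge\psi-tN^{-2}\quad\text{on }\Sigma,\qquad 0\le t\le N.$$
This holds for $t=0$, since $f_0=1$ at unmerged states. Where $|X|\ge L_0$, it follows from (3.12) and $f_t\ge f_N$. Assume it for some $t<N$, and let $|X(\sigma)|<L_0$. Let $\lambda$ attain $f_{t+1}(\sigma)$ in (2.5), and take $\hat\lambda$ as in (3.9). Successors with equivalent stages lie in $\Sigma$, and at all other successors $f_t\ge c_0$. Hence
$$\begin{aligned}\sqrt Nf_{t+1}(\sigma)&\ge\mathbb E_\lambda[\psi(\sigma');\,i'\sim j']+c_0\sqrt N\,\lambda(i'\not\sim j')-tN^{-2}\\&\ge\mathbb E_{\hat\lambda}\psi(\sigma')-tN^{-2}\ \ge\ \psi(\sigma)-(t+1)N^{-2},\end{aligned}$$
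by (3.13). This proves the claim.

Taking $t=N$ gives $\liminf_N\sqrt Nf_N\ge\kappa g$. Since $\kappa$ and $g$ were arbitrary, $\liminf_N\sqrt Nf_N\ge\kappa_0\gamma$. Thus $\gamma=\bar g$ is finite and (3.11) holds.

Finally assume (2.1), so that $h=1$, and let $g$ be a subsolution. The identity coupling gives $g(i,i,D)\le\sum_jQ(i,j)g(j,j,D)$ for every integer $D$. By irreducibility, $g(i,i,D)=g_D$ does not depend on $i$.

Take $i,j,\ell$ as in (2.1). In the identity coupling of $q_i$, move a small equal mass from the diagonal entries at $(j,\ell)$ and $(j,\ell+1)$ to the two crossed entries. The new coupling is admissible, and it gives $2g_D\le g_{D-1}+g_{D+1}$. Since $g_0=0$, the ratio $g_D/D$ is nondecreasing for $D\ge1$. Its limit is at most $1$, so $g_D\le D$. Together with $\gamma\ge|X|$, this gives $\gamma(1,1,D)=D$. ∎

THEOREM 3.11. *Let $\alpha,\beta\in(0,1)$ be constant. Then (1.2) and (1.3) have period $1$, while (1.5) has period $0$. For (1.3),*
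$$\lim_{n\to\infty}\sqrt n\,\rho_n(1)=\frac1{\sqrt{\pi\alpha\min\{\beta,(1-\alpha)(1-\beta)\}}}.$$
*For (1.2) the limit is $1/\sqrt{\pi V(\alpha)}$, where*
$$V(\alpha)=\frac{2-\alpha}\alpha-\alpha\sum_{i,j\ge0}\big((1-\alpha)^i+(1-\alpha)^j-1\big)_+.$$

*Proof.* In (1.2) and (1.3) the two stages $Tx_n$ and $Sy_n$ have different labels. So Condition (R) holds and $R$ is the diagonal. An admissible coupling has $i'=j'$ and $\xi=\ell'-\ell$. Averaging (3.2) against $\nu$ gives $v=\sum_i\nu_i\max\mathbb E(\ell-\ell')^2$, the maximum being over the admissible couplings at $(i,i)$.

For (1.3) the nonzero entries are
$$q_1(1,1)=1-\alpha,\qquad q_1(2,1)=\alpha,$$
$$q_2(1,0)=\beta,\qquad q_2(1,1)=(1-\alpha)(1-\beta),\qquad q_2(2,1)=\alpha(1-\beta).$$
Thus (2.1) holds, $\nu_2=\alpha/(1+\alpha\beta)$ and $m=1/(1+\alpha\beta)$. The numbers $\ell,\ell'$ can differ only on a move from stage $2$ to stage $1$, and then they differ by $1$. At stage $2$ the largest possible probability of this is $2\min\{\beta,(1-\alpha)(1-\beta)\}$. Hence
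$$v/m=2\alpha\min\{\beta,(1-\alpha)(1-\beta)\},$$
and Theorem 3.10 applies.

For (1.2) we have $w_0>0$, so (2.1) holds. A move into stage $1$ has $\ell=0$. On a move into stage $2$, $\ell$ has the law of a geometric variable $Y$ with $\mathbb P(Y>i)=(1-\alpha)^i$. Hence $v/m=2\alpha(\mathbb EY^2-\min\mathbb EYY')$, the minimum being over couplings of two copies of $Y$. Now $\mathbb EY^2=(2-\alpha)/\alpha^2$, and
$$\mathbb EYY'=\sum_{i,j\ge0}\mathbb P(Y>i,\,Y'>j)\ge\sum_{i,j\ge0}\big((1-\alpha)^i+(1-\alpha)^j-1\big)_+.$$
Equality holds when $Y$ and $Y'$ are the quantiles at $U$ and $1-U$ for a uniform variable $U$. So $v/m=2V(\alpha)$.

In (1.5) the stages are $Tx_n$, $Sx_n$ and $STx_n$. The last two are inequivalent, since $Q(2,1)=1-\alpha$ and $Q(3,1)=1$. So $R$ is the diagonal. Each move from one stage to another has only one possible value of $\ell$. All admissible walks therefore have weight zero, and $h=0$. ∎

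We now return to the convergence questions of [10]. Let $\chi$ be the Kuratowski measure of noncompactness. A mapping $T$ is *set-condensing* if $\chi(TB)<\chi(B)$ for every bounded $B$ with $\chi(B)>0$. The space $E$ has *Opial's property* [16] if $u_n\to u$ weakly and $u'\ne u$ imply $\liminf\|u_n-u\|<\liminf\|u_n-u'\|$.

THEOREM 3.12. *Let $C$ be a closed convex subset of a Banach space $E$, let $S,T\colon C\to C$ be nonexpansive, and put $F=F(S)\cap F(T)$. Assume that $C$ is bounded or $F\ne\emptyset$. Define $\{x_n\}$ by (1.3) with constant $\alpha,\beta\in(0,1)$. Then $\|x_{n+1}-x_n\|=O(n^{-1/2})$, and the following hold.*

1. *If $S$ or $T$ is set-condensing, $\{x_n\}$ converges strongly to a point of $F(W)$.*
2. *If $E$ is reflexive and has Opial's property, $\{x_n\}$ converges weakly to a point of $F(W)$.*
3. *If $E$ is strictly convex and $F\ne\emptyset$, then $F(W)=F$, so these limits are common fixed points.*

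*Proof.* If $p\in F$, intersect $C$ with the closed ball of radius $\|x_0-p\|$ about $p$. So we may assume that $C$ is bounded, and the rate follows from Theorems 3.8 and 3.11.

1. Let $B=\{x_n:n\ge0\}$ and $B'=\{y_n:n\ge0\}$. Then $\chi(B')\le\chi(B)$ and
$$\chi(B)=\chi(WB)\le(1-\alpha)\chi(TB)+\alpha\chi(SB').$$
If $\chi(B)>0$, the right side is smaller than $\chi(B)$. So $B$ is relatively compact, and we conclude as in Theorem 3.8.

2. We use Opial's argument. If $x_{n_j}\to u$ weakly, asymptotic regularity gives $\liminf\|x_{n_j}-Wu\|\le\liminf\|x_{n_j}-u\|$. Hence $Wu=u$, and $\lim\|x_n-u\|$ exists. For two distinct weak cluster points, each of the two limits would be smaller than the other. So there is only one, and reflexivity gives weak convergence.

3. Clearly $F\subset F(W)$. Let $Wx=x$, $p\in F$ and $y=(1-\beta)x+\beta Tx$. From
$$\|x-p\|\le(1-\alpha)\|Tx-p\|+\alpha\|y-p\|\le\|x-p\|$$
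we get $\|y-p\|=\|Tx-p\|=\|x-p\|$. Strict convexity gives $Tx=x$. Then $y=x$, and $Wx=x$ gives $Sx=x$. ∎

For one mapping, the period can be read from the polynomial $P$ in the proof of Theorem 3.7. The resulting criterion is a nonlinear counterpart of the spectral condition of Katznelson and Tzafriri [11].

PROPOSITION 3.13. *Suppose that all stages of (1.4) have the same label. Let $e$ be an exponent occurring in $P$, and let $G$ be the greatest common divisor of the differences of the exponents, with $G=0$ for a monomial. Then $h=G/\gcd(G,e)$. In particular, the conditions of Theorem 3.8 hold if and only if the scheme converges for all rotations of the Euclidean disc.*

*Proof.* The exponents of $P$ are the lengths of the chains $j_1>\dots>j_t$ of stages with $w_{j_1}p_{j_1j_2}\cdots p_{j_t0}>0$. The empty chain is included when $w_0>0$. A path of one walker from $(1,N)$ to $(1,0)$ consists of one such chain at each of the levels $N-1,\dots,0$, the last chain ending at stage $1$. Its length is the sum of the $N$ exponents, and so is congruent to $Ne$ modulo $G$.

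All walks are admissible, so a closed walk at $(1,1)$ is simply a pair of such paths of equal length. Its weight $D$ therefore satisfies $De\in G\mathbb Z$.

Conversely, let $D\ge1$ and $De\in G\mathbb Z$. There are exponents $e_1,e_1',\dots,e_s,e_s'$ with $\sum_te_t=De+\sum_te_t'$. The two sides give lists of $s$ and $s+D$ chains with the same total length. Append to both lists the same chain ending at stage $1$. This gives a closed walk of weight $D$. Hence $h\mathbb Z=\{D:De\in G\mathbb Z\}$, which is the stated formula.

For $|z|=1$ we have $|P(z)|=1$ exactly when $z^G=1$, and then $P(z)=z^e$. So $P(z)^n$ converges for all $|z|=1$ exactly when $e\in G\mathbb Z$, that is, when $h=1$. ∎

REMARK 3.14. 1. Every period occurs. By Proposition 3.13, $W=T$ has period $0$, and $W=\frac12(T+T^{h+1})$ has period $h$ for $h\ge1$.

2. For rational coefficients, $h$ can be computed in polynomial time. If $w_0>0$, then $h=1$. Otherwise the graph of Definition 2.3 is finite. For each vertex $s\in R$ choose the weight $L(s)$ of a shortest admissible walk to it from $(1,1)$. Then $h$ is the greatest common divisor of the numbers $L(s)+\ell'-\ell-L(s')$ over the edges $s\to s'$ within $R$. Indeed, by Lemma 3.3 each of these numbers is a difference of weights of closed admissible walks at $(1,1)$, and each such weight is a sum of them.

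3. The independent coupling shows that $V(\alpha)\ge(1-\alpha)/\alpha$, whereas $\alpha\min\{\beta,(1-\alpha)(1-\beta)\}\le\alpha(1-\alpha)/(2-\alpha)$. So for all $\alpha,\beta\in(0,1)$, the worst-case value of $\|x_{n+1}-x_n\|$ is asymptotically larger for (1.3) than for (1.2). The advantage of (1.3) for contractions, noted in [10, Remark 1.1], does not carry over to this measure.

4. The computation for (1.2) applies unchanged to (1.1). At $\alpha=1/2$ it gives $\sqrt{2/(3\pi)}$, which agrees with the value found numerically in [6, Section 5].

5. We have not determined whether $\sqrt n\,\rho_n(D)$ converges for $D\in h\mathbb Z$ when Condition (R) fails. Theorems 3.7 and 3.8 do not use that condition.
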